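# The Number of Questions in Interactive Regret Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In interactive regret minimization, a system repeatedly shows $s$ tuples with $d$ attributes and learns which one the user likes best. Nanongkai, Lall, Das Sarma and Makino proved that regret ratio $\epsilon$ can be reached in $O(d\log_s(d/\epsilon))$ rounds, and that $\Omega(d\log_s(1/\epsilon))$ rounds are necessary.

We close this gap and determine the leading constant. The optimal worst-case number of rounds of a deterministic algorithm is
$$(d-1)\log_s\min\{1/\epsilon,\sqrt{d/\epsilon}\}\ \pm\ O(d\log\log(4/\epsilon)).$$
Thus the problem changes its behavior at $\epsilon=1/d$. Our algorithms are truthful and use artificial tuples. We prove that such tuples are needed: for small $s$, algorithms that display only database tuples require $\Omega(d\log_s(d/\epsilon))$ rounds.

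**Keywords:** Regret Minimization, Comparison Queries, Convex Coverings

## 1. INTRODUCTION

A database system often has to find a good tuple for a user who cannot state his preferences. Suppose Bob wants an apartment that is large, quiet and close to work. He probably cannot assign weights to these criteria, but he can look at a few apartments and point to the one he would rent.

Nanongkai et al. [13] turned this observation into *interactive regret minimization*. The user has an unknown linear utility function, and in each round he chooses among $s$ displayed tuples. The goal is a database tuple whose utility is at least $1-\epsilon$ times the maximum, that is, one with *regret ratio* at most $\epsilon$. Displayed tuples may be artificial, but the system must be *truthful*: the best tuple that the user sees has to be real.

The algorithm UtilityApprox of [13] estimates $d-1$ weights to accuracy about $\epsilon/d$, which takes about $(d-1)\log_s(d/\epsilon)$ rounds. The lower bound in [13] is about $\frac{d-1}{2}\log_s(1/\epsilon)$. For fixed $\epsilon$ these differ by a factor of order $\log d$, and for fixed $d$ they differ by a factor of two. We ask:

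> Exactly how many questions does the user have to answer?

The same paper asks what can be guaranteed without artificial tuples. This leads to our second question:

> Can the optimal number of questions be attained with database tuples alone?

### Our results

Let $R(d,s,\epsilon)$ be the optimal worst-case number of rounds (see Section 3), and let $\Phi=\min\{1/\epsilon,\sqrt{d/\epsilon}\}$.

**Theorem 1.** *For all $d,s\ge2$ and $0<\epsilon\le1/2$, the following hold with absolute implied constants.*

*(a) $R(d,s,\epsilon)=(d-1)\log_s\Phi\pm O(d\log\log(4/\epsilon))$.*

*(b) If $\epsilon\ge(\log d)/d$, then $R(d,s,\epsilon)=(d-1)\log_s(1/\epsilon)\pm O(d)$.*

*(c) $R(d,s,\epsilon)=O(1+d\log_s(1/\epsilon))$. This is tight whenever $\epsilon$ is below an absolute constant.*

Part (c) removes $d$ from the logarithm in the main theorem of [13], for every $s$. Part (a) determines $R$ up to a factor $1+o(1)$ when $s$ is fixed and $\epsilon\to0$, uniformly in $d$. Its leading term is always at most half that of UtilityApprox. For $\epsilon\ge1/d$ it is twice that of the previous lower bound.

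The answer to the second question is negative. For $s\le d^{1/9}$, database tuples alone require $\Omega(d\log_s d)$ rounds even for a constant $\epsilon$ (Theorem 11), whereas artificial tuples require only $O(d/\log s)$.

**Organization:** Section 2 reviews earlier work and Section 3 fixes the model. The algorithms are in Section 4 and the lower bounds are in Section 5. Section 6 concludes.

## 2. RELATED WORK

The closest work is [13]. We know of no later improvement of its worst-case bounds in its model. Much of the subsequent research concerns database tuples only. Xie et al. [17] give an asymptotically optimal algorithm for $d=2$. Zhang et al. [18] use $O(d\log^2(d/\epsilon)\log|D|)$ comparisons on a database $D$, and Cohen-Addad et al. [3] study exact optimization. Liao et al. [10] obtain savings when the utility vector is sparse.

Another line of work estimates a direction from comparisons. Ge et al. [5] use $O(d\log(\sqrt d/\epsilon))$ queries, and Tao et al. [16] attain the optimal order $O(d\log(1/\epsilon))$ for Euclidean error $\epsilon$. Under the normalization of [13], that error guarantees only a regret ratio of $O(\epsilon\sqrt d)$, so the $\log d$ term remains.

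We use several known ideas. Rescaling by the point of largest coordinate product is familiar from Nash bargaining, Lozanovskii's factorization [11] and entropy splitting [4]. We balance search trees with the code of Gilbert and Moore [6]. Our second algorithm descends a hierarchy of convex coverings, as in the polytope membership structure of Arya et al. [1], and it relies on their later covering theorem [2]. The additional difficulty here is to descend by hyperplane tests without losing a constant factor. Our main lower bound follows Gluskin's method [7] of testing a random polytope against a net of simple ones.

## 3. DEFINITIONS

A database $D\subset\mathbb R^d$ is a finite set of vectors with positive coordinates, and the user has an unknown positive *utility vector* $u$. Put
$$h(u)=\max_{p\in D}\langle u,p\rangle,\qquad rr(q,u)=1-\frac{\langle u,q\rangle}{h(u)}.$$

Algorithms are deterministic and know $D$. In each round an algorithm displays at most $s$ positive vectors, and the user returns one of largest utility, breaking ties arbitrarily. After the last round the algorithm displays one *closing tuple* from $D$, as UtilityApprox does.

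An algorithm is *truthful* if the user's favorite among all displayed points belongs to $D$. It *guarantees regret ratio $\epsilon$* if, for every $u$, some displayed $q\in D$ has $rr(q,u)\le\epsilon$. It is *$\rho$-progressive* if, when interrupted after any number $t$ of rounds before it finishes, it can supply a closing tuple of regret ratio $O(\rho^t)$. We let $R(d,s,\epsilon)$ be the least $T$ such that every database has a truthful algorithm guaranteeing regret ratio $\epsilon$ within $T$ rounds.

Throughout, $n=d-1$ and $\log=\log_2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A *symmetric body* is a compact convex set $B=-B$ with nonempty interior.

## 4. THE NashGrid AND PatchSearch ALGORITHMS

This section proves the two upper bounds. The lemmas are proved in Appendix A.

**Theorem 2.** *NashGrid yields a truthful algorithm that guarantees regret ratio $\epsilon$ in $n\log_s(1/\epsilon)+O(d)$ rounds. A variant is truthful and $s^{-1/(2d)}$-progressive, and guarantees regret ratio $\epsilon$ in $O(1+d\log_s(1/\epsilon))$ rounds.*

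**Theorem 3.** *PatchSearch yields a truthful algorithm that guarantees regret ratio $\epsilon$ in $\frac n2\log_s(d/\epsilon)+O(d\log\log(4/\epsilon))$ rounds.*

**From tests to questions.** We describe both algorithms using a stronger kind of question. A *test* consists of a linear form $\varphi$, a linear form $\ell$ with positive coefficients, and thresholds $-\infty=t_0<t_1<\dots<t_k=\infty$. It reports an outcome $i$ with
$$t_{i-1}\le\varphi(u)/\ell(u)\le t_i.$$
The number of outcomes may be arbitrarily large.

Consider a finite decision tree of tests. The *cell* of a node is the set of $u\ge0$ with $\sum_i u[i]=1$ that satisfy all inequalities on the path to the node. We always delete nodes with empty cells. Cells are convex, so the remaining children of a node are consecutive. We drop all thresholds except those between them, which changes no cell.

The first lemma says that, for a shallow tree, only the number of leaves matters.

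**Lemma 4.** *Let $b\ge2$ be an integer. A tree of depth $m$ with $\Lambda$ leaves can be replaced by one with the same leaf cells, at most $b$ outcomes per test, and depth at most $\log_b\Lambda+2m$.*

The second lemma packs several consecutive tests into one question.

**Lemma 5.** *Suppose each test of a tree has at most $b$ outcomes, and $b^k\le s$. Suppose some nodes $x$ carry a tuple $q_x\in D$ and a number $e_x>0$ such that $rr(q_x,\cdot)\le e_x$ on the cell of $x$. Then an algorithm can descend $k$ levels per round until it reaches a leaf, so that $rr(q_x,u)\le2e_x$ at each such node on its path. Every point in its questions is strictly dominated by every tuple of $D$.*

**Choosing the units.** UtilityApprox measures each attribute in units of its largest value. NashGrid takes all its units from one point of the convex hull of $D$. In these units every tuple has coordinate sum at most $d$, and the weights can be normalized to sum to one.

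> **Algorithm 1** NashGrid$(D,M)$
>
> 1. Let $a\in\operatorname{conv}(D)$ maximize $\prod_i a[i]$.
> 2. For $i=1,\dots,d$, use one test to find $k_i\in\{0,\dots,M-1\}$ with $k_i/M\le a[i]u[i]/\langle a,u\rangle\le(k_i+1)/M$.
> 3. Put $v[i]=k_i/(Ma[i])$, and return a tuple $q\in D$ maximizing $\langle v,q\rangle$.

**Lemma 6.** *For an integer $M\ge d$, the tree of NashGrid has depth $d$ and at most $(CM/d)^n$ leaves. Its output has regret ratio at most $d/M$ on the cell of the leaf.*

**Using convexity.** For small $\epsilon$ we need not estimate $u$ this precisely. It is enough to place $u$ in a region on which $h$ is nearly linear. For a convex function $f$ on $\mathbb R^n$, let
$$\Delta_f(v,y)=f(v+y)+f(v-y)-2f(v).$$
A *patch* is a set $v+B$ with $B$ a symmetric body. It is *$\tau$-flat* for $f$ if $\Delta_f(v,y)\le\tau$ for all $y\in4B$.

**Lemma 7.** *Let $v+B$ be $\tau$-flat, where $\tau>0$, and let $0<\delta\le1/2$. There is a family of at most $C^n\delta^{-n/2}$ patches $v'+B'$, each $\delta\tau$-flat and with $B'\subseteq\sqrt\delta B$, such that every translate of $(\delta/8)B$ that meets $v+B$ is contained in one of them.*

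Let $\|x\|_D=\max_{p\in D}\langle p,|x|\rangle$, where $|x|$ is taken coordinatewise. This is a norm that agrees with $h$ on nonnegative vectors.

> **Algorithm 2** PatchSearch$(D,\epsilon)$
>
> 1. Let $p_0$ be the output of NashGrid$(D,2d)$. Identify $H=\{x:\langle p_0,x\rangle=1\}$ with $\mathbb R^n$, and let $f$ be the restriction of $\|\cdot\|_D$ to $H$. Regard $u$ as scaled to lie in $H$, so that $1\le f(u)\le2$.
> 2. Choose $v_0\in H$ with $f(v_0)\le2$. Let $B_0=\{y:\langle p_0,y\rangle=0,\ \|y\|_D\le4\}$.
> 3. Put $\lambda=\log(1/\epsilon)+8$, $J=\lfloor\log\lambda\rfloor$ and $\delta_j=2^{-\lambda/2^j}$.
> 4. For $j=1,\dots,J$:
>    - Let $P_j$ be a parallelepiped of largest volume that is centered at $0$ and contained in $(\delta_j/8)B_{j-1}$.
>    - Tile $H$ by a grid of translates of $P_j$, and use $n$ tests to find a tile containing $u$.
>    - Let $v_j+B_j$ be a patch containing this tile, from the family that Lemma 7 gives for $v_{j-1}+B_{j-1}$ and $\delta_j$.
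> 5. Return a tuple $q\in D$ maximizing $\langle q,|v_J|\rangle$.

The families and grids are fixed in advance as functions of $p_0$ and the preceding patches.

There are many more tiles than patches, so locating a tile may seem wasteful. However, the exponents in step 3 halve at each level. As a result, the final patch is small enough for the precision of the earlier tiles to be needed anyway.

**Lemma 8.** *The tree of PatchSearch has depth $d+nJ$ and at most $C^{nJ}(n/\epsilon)^{n/2}$ leaves. Its output has regret ratio at most $\epsilon/2$ on the cell of the leaf.*

**Proof of Theorems 2 and 3.**

*Truthfulness:* All questions come from Lemma 5, so the user prefers the closing tuple to every other displayed point.

*Number of rounds:* Apply Lemmas 4 and 5 with $b=s$ and $k=1$. For NashGrid with $M=\lceil2d/\epsilon\rceil$, Lemma 6 gives $n\log_s(1/\epsilon)+O(d)$ rounds. For PatchSearch, Lemma 8 gives $\frac n2\log_s(d/\epsilon)+O(dJ)$ rounds, and $J=O(\log\log(4/\epsilon))$. In both cases the regret ratio is at most $\epsilon$.

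*The progressive variant:* Start with NashGrid$(D,d)$, which Lemma 4 turns into a binary tree of depth $O(d)$. Append $\lceil\log(2/\epsilon)\rceil$ stages, each of which bisects all $d$ intervals of step 2. After stage $j$ we have the outcome of NashGrid$(D,2^jd)$, whose regret ratio is at most $2^{-j}$.

Apply Lemma 5 with $b=2$ and $k=\lfloor\log s\rfloor\ge\frac12\log s$. The number of rounds is $O(1+d\log_s(1/\epsilon))$. If the algorithm is interrupted after $t$ rounds, it has completed at least $kt/d-O(1)$ stages. It can therefore supply a tuple of regret ratio $O(s^{-t/(2d)})$. □

## 5. LOWER BOUNDS

The lower bound of [13] counts the tuples needed to satisfy all users. We use one more fact: the users who give the same answers form a polyhedron with few facets. Covering the users satisfied by a single tuple can take many such polyhedra. Theorem 9, Lemma 10 and Theorem 11 are proved in Appendix A.

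**Theorem 9.** *Let $L=\log(sd/\epsilon)$ and $\Psi=\min\{1/\epsilon,\sqrt{\max\{1,d/L\}/\epsilon}\}$. There is a database on which any algorithm that guarantees regret ratio $\epsilon$ within $T$ rounds satisfies $s^T(sT+1)\ge(c\Psi)^n$.*

The geometric core of the proof is the following lemma. For a finite set $A\subset\mathbb R^n$, write
$$K_\theta(A)=\{y\in[1,2]^n:\langle a,y\rangle\ge1-\theta\text{ for all }a\in A\}.$$

**Lemma 10.** *There is an absolute constant $C_0$ with the following property. Let $F\ge2$ and $\min\{1,C_0\log(nF)/n\}\le\theta\le1$. Then there is a finite set $A$ of vectors $a\ge0$ with $\|a\|_1\le1$ and $\|a\|_2^2\le8/n$ such that covering $K_0(A)$ requires at least $(c/\theta)^n$ polyhedra $Q$, if each $Q$ is defined by at most $F$ inequalities and satisfies $Q\cap[1,2]^n\subseteq K_\theta(A)$.*

**Proof of Theorem 1.** Theorems 2 and 3 give the upper bounds. Let $T=R(d,s,\epsilon)$. Since $T=O(d\log(1/\epsilon))$, Theorem 9 gives
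$$T\ge n\log_s\Psi-O(d+\log\log(4/\epsilon)).$$
If $\epsilon d\ge L$, then $\Psi=\Phi$. Otherwise $\Psi\ge\sqrt{d/(\epsilon L)}$, and so $\Phi/\Psi\le\sqrt{L/\max\{1,\epsilon d\}}$.

In the latter case $d<L/\epsilon$ gives $L\le\log s+2\log(1/\epsilon)+\log L$. Hence $L=O(\log(s/\epsilon))$ and $\log_sL=O(\log\log(4/\epsilon))$. This proves (a).

Under the hypothesis of (b), we have $\Phi=1/\epsilon\le d$ and $L/(\epsilon d)\le2+\log s$. Thus $\log_s(\Phi/\Psi)=O(1)$, which proves (b).

Finally, $\Psi\ge\epsilon^{-1/2}$, so $c\Psi\ge\epsilon^{-1/4}$ for small $\epsilon$. Theorem 9 then forces $T\ge1$ and $s^{3T}\ge\epsilon^{-n/4}$. This proves (c). □

Our last theorem shows that the improvement over [13] requires artificial tuples.

**Theorem 11.** *For all sufficiently large $d$ and all $2\le s\le d^{1/9}$, there is a database on which any algorithm that displays only database tuples needs $\Omega(d\log_sd)$ rounds to guarantee regret ratio $1/400$.*

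Together with Theorem 9, this gives a worst-case bound of $\Omega(d\log_s(d/\epsilon))$ for such algorithms, for the same range of $s$ and all $\epsilon$ below an absolute constant.

## 6. CONCLUSIONS

We have determined the order of the number of rounds for every question size, and its leading constant for every fixed question size. We have also separated algorithms that may use artificial tuples from those that may not.

These results count questions. We do not claim that PatchSearch can be computed efficiently. Like UtilityApprox, our algorithms assume that the user can distinguish very close utilities. Unlike UtilityApprox, they show progress only through the closing tuple. It would be interesting to know whether the error term in Theorem 1(a) is always $O(d)$, and how the answer changes for randomized algorithms that may fail with small probability.

## APPENDIX

## A. OMITTED PROOFS

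### A.1 Tests and NashGrid

**Proof of Lemma 4.** Consider a node with $W$ leaves below it, of which $W_i$ are below its $i$th child. Split $[0,1)$ into consecutive intervals of lengths $W_i/W$, and give each child the midpoint of its interval. The first $\lceil\log_b(2W/W_i)\rceil$ base-$b$ digits of the $i$th midpoint distinguish it from all the others.

Each successive digit splits the remaining children into at most $b$ consecutive groups. It can therefore be read by a test that uses a subset of the original thresholds. Child $i$ is reached after at most $\log_b(W/W_i)+2$ tests, and the accumulated inequalities define its original cell. These bounds telescope along each path. □

**Proof of Lemma 5.** Give outcome $i$ of a test the linear form $g_i=\sum_{1\le j<i}(\varphi-t_j\ell)$, so that $g_{i+1}-g_i=\varphi-t_i\ell$.

From the current node there are at most $b^k$ paths that descend $k$ levels or end earlier at a leaf. Give each path the form $\sum_j\eta^jg^{(j)}$, where $g^{(j)}$ is the form of its $j$th edge and $\eta>0$ is small. Add a common vector to the coefficient vectors of these forms to make them positive. Then scale them by a common factor until every tuple of $D$ strictly dominates them. Neither operation affects the user's choice. Display these points and follow the chosen path.

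Scale $u$ so that its coordinates sum to one. Compare the chosen path with a path that first departs from it at edge $j$, by taking an adjacent outcome. After division by $\eta^j$, this comparison shows that $u$ satisfies the corresponding linear inequality of edge $j$ up to an additive error $\kappa\eta$. Here $\kappa$ depends only on the tree.

The function $rr(q_x,\cdot)$ is continuous on the closed simplex. By compactness, for small enough $\eta$, every $u$ that satisfies the inequalities of $x$ up to $\kappa\eta$ has $rr(q_x,u)\le2e_x$. The tree is finite, so one $\eta$ works for all $x$. □

**Proof of Lemma 6.** For $p\in D$, the derivative of $\sum_i\ln a[i]$ in direction $p-a$ is nonpositive. Hence $\sum_ip[i]/a[i]\le d$.

Scale $u$ so that $\langle a,u\rangle=1$. Then $h(u)\ge1$ and $0\le u[i]-v[i]\le1/(Ma[i])$. For every $p\in D$,
$$\langle u,p\rangle\le\langle v,p\rangle+\frac dM\le\langle v,q\rangle+\frac dM\le\langle u,q\rangle+\frac dM.$$
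So $rr(q,u)\le d/M$.

A leaf with a nonempty cell has $M-d\le\sum_ik_i\le M$. The number of leaves is therefore at most
$$(d+1)\binom{M+n}{n}\le(d+1)\big(e(1+M/n)\big)^n\le(CM/d)^n.\qquad\square$$

### A.2 PatchSearch

We use three published theorems about a symmetric body $K\subset\mathbb R^m$.

- **John [8].** There is a centered ellipsoid $E$ with $E\subseteq K\subseteq\sqrt mE$.
- **Milman [12].** There is a centered ellipsoid $E$ such that each of $K$ and $E$ is covered by $C^m$ translates of the other.
- **Arya, da Fonseca and Mount [2].** For $0<\beta\le1$, the body $K$ is covered by at most $C^m\beta^{-(m-1)/2}$ sets $z+Y$, where each $Y$ is a symmetric body and $z+2Y\subseteq(1+\beta)K$.

We also use the volume bound that $K$ is covered by $(1+2/t)^m$ translates of $tK$ centered in $K$. Applied to each $Y$ with $t=1/9$, it lets us replace $z+2Y$ by $z+9Y$ in the third theorem, at the cost of a larger $C$.

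The function $\Delta_f(v,\cdot)$ is convex and vanishes at $0$. Also, if an affine function $\psi\le f$ agrees with $f$ at $v$, then
$$0\le(f-\psi)(v+y)\le\Delta_f(v,y).\tag{1}$$

**Claim 12.** *If $v+B$ is $\tau$-flat and $x\in v+B$, then $x+B/2$ is $\tau$-flat.*

*Proof.* Subtract an affine function so that $f\ge0=f(v)$. Let $w=x-v$ and $y\in2B$. The point $x\pm y$ is the midpoint of $v+2w$ and $v\pm2y$. Therefore
$$\Delta_f(x,y)\le f(v+2w)+\tfrac12\Delta_f(v,2y)\le\tfrac12\Delta_f(v,4w)+\tfrac12\Delta_f(v,2y)\le\tau.\qquad\square$$

**Claim 13.** *Let $v+B$ be $\tau$-flat, and suppose $N$ translates of a symmetric body $A$ cover $B$. Put $B'=(B/4)\cap A$. Any $X\subseteq v+B$ is covered by $C^nN$ patches $x+B'$ with $x\in X$, and each $x+2B'$ is $\tau$-flat.*

*Proof.* Cover $v+B$ by $17^n$ translates of $B/8$, and also by $5^nN$ translates of $A/2$. Intersect $X$ with one set from each cover. Each nonempty intersection lies in $x+B'$ for any of its points $x$. Flatness follows from Claim 12. □

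**Claim 14.** *Let $0<\gamma\le1$. A patch that is $\tau$-flat for a convex function $g$ is covered by $C^n\gamma^{-n/2}$ patches that are $\gamma\tau$-flat for $g$.*

*Proof.* Normalize so that the patch is $0+B$, $\tau=1$, and $g\ge0=g(0)$. By (1), $g\le1$ on $4B$. Thus
$$K=\{(y,t):y\in4B,\ g(y)-2\le t\le2-g(-y)\}$$
is a symmetric body in $\mathbb R^{n+1}$. Let $\beta=\gamma/6$. Cover $K/(1+\beta)$ by $C^n\beta^{-n/2}$ sets $z+Y$ with $z+9Y\subseteq K$.

For $x\in B$, put $\hat x=(x,\,g(x)-2+3\beta)$. Convexity gives $g((1+\beta)x)\le(1-\beta)g(x)+\beta g(2x)\le g(x)+\beta$. Hence
$$g((1+\beta)x)-2\le(1+\beta)(g(x)-2+3\beta)\le0,$$
which shows that $\hat x\in K/(1+\beta)$.

For each covering set $z+Y$ that contains some $\hat x$, choose one such $x$ and form the patch $x+2\pi(Y)$, where $\pi$ drops the last coordinate. These patches cover $B$.

Moreover, $\hat x+8Y\subseteq K$. So for $(y,t)\in8Y$ we have $g(x\pm y)\le g(x)+3\beta\pm t$. Adding the two inequalities gives $\Delta_g(x,y)\le\gamma$ for all $y\in8\pi(Y)$. □

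**Proof of Lemma 7.** Let $E$ be Milman's ellipsoid for $B$, and let $\|\cdot\|_E$ be its norm. We refine the patch three times.

First, Claim 13 with $A=E$ covers $v+B$ by $C^n$ patches that are $\tau$-flat and whose bodies lie in $E$. Put $g=f+\tau\|\cdot\|_E^2$. Since
$$\Delta_g(x,y)=\Delta_f(x,y)+2\tau\|y\|_E^2,$$
these patches are $33\tau$-flat for $g$.

Second, apply Claim 14 to each of them with $\gamma=\delta/33$. This gives $C^n\delta^{-n/2}$ patches in total, all $\delta\tau$-flat for $g$. By the same identity, they are $\delta\tau$-flat for $f$ and their bodies lie in $\sqrt\delta E$.

Third, $\sqrt\delta E$ is covered by $C^n$ translates of $A=(\sqrt\delta/2)B$. Apply Claim 13 to the intersection of each of these patches with $v+B$. We obtain a cover of $v+B$ by $C^n\delta^{-n/2}$ patches $x+B''$ such that $x\in v+B$, $B''\subseteq(\sqrt\delta/2)B$, and $x+2B''$ is $\delta\tau$-flat for $f$.

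By Claim 12 and convexity, $x+(\delta/2)B$ is also $\delta\tau$-flat. Let $B'=B''+(\delta/4)B$. This is the average of $2B''$ and $(\delta/2)B$, so $x+B'$ is $\delta\tau$-flat. Clearly $B'\subseteq\sqrt\delta B$. Finally, any translate of $(\delta/8)B$ that meets $x+B''$ lies in $x+B'$. □

**Proof of Lemma 8.**

*The algorithm is well defined.* We have $u\in v_0+B_0$, and this patch is $32$-flat because $\Delta_f(v_0,y)\le2\|y\|_D$. Inductively, the tile found at level $j$ meets $v_{j-1}+B_{j-1}$ in $u$. So Lemma 7 provides the patch $v_j+B_j$, and this patch contains $u$.

An affine coordinate of the scaled vector $u\in H$ has the form $\varphi(u)/\langle p_0,u\rangle$, so it can be tested. Patches are bounded, so finitely many thresholds suffice.

*Regret.* Since $1\le\lambda/2^J<2$, we have $1/4<\delta_J\le1/2$. Also $\delta_{j+1}\cdots\delta_J=\delta_j/\delta_J$ for $0\le j\le J$. The last patch is therefore $\tau$-flat with $\tau=32\cdot2^{-\lambda}/\delta_J\le\epsilon/2$.

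Let $\tilde q$ be $q$ with the coordinate signs of $v_J$. Then $\langle\tilde q,\cdot\rangle\le f$, with equality at $v_J$. As $u\ge0$, inequality (1) gives
$$h(u)-\langle q,u\rangle\le f(u)-\langle\tilde q,u\rangle\le\epsilon/2.$$
Since $h(u)\ge1$, the regret ratio is at most $\epsilon/2$.

*Leaves.* There are at most $C^{nJ}\epsilon^{-n/2}$ choices for the outcome of step 1 and the sequence of patches. Fix one choice, which fixes all the grids. A leaf is now determined by a sequence of $J$ tiles that have a common point in $v_J+B_J$.

Inscribe an affine cube in John's ellipsoid of $B_J/16$. This gives a centered parallelepiped $P\subseteq B_J/16$ with $\operatorname{vol}P\ge(c/\sqrt n)^n\operatorname{vol}B_J$. In a grid of translates of $P$, those that meet $v_J+B_J$ lie in $v_J+2B_J$. So $(C\sqrt n)^n$ translates of $P$ cover the last patch. It remains to show that each of them meets at most $12^n$ tiles at each level $j$.

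By Lemma 7,
$$B_J\subseteq\sqrt{\delta_j\cdots\delta_J}\,B_{j-1}\subseteq2\delta_jB_{j-1},$$
and hence $P\subseteq(\delta_j/8)B_{j-1}$. The number of level-$j$ tiles that meet a translate of $P$ is at most $\operatorname{vol}(P+2P_j)/\operatorname{vol}P_j$.

The set $P+2P_j$ is a sum of $2n$ centered segments. Its volume is the sum of the volumes of the $\binom{2n}n\le4^n$ parallelepipeds formed from $n$ of these segments. Each of those lies in $3(\delta_j/8)B_{j-1}$, so by the maximality of $P_j$ it has volume at most $3^n\operatorname{vol}P_j$. This gives the bound $12^n$.

The number of leaves is thus at most $C^{nJ}\epsilon^{-n/2}\cdot(C\sqrt n)^n\cdot12^{nJ}$, as required. □

### A.3 The general lower bound

**Proof of Lemma 10.** If $\theta>1/164$, take $A=\emptyset$ and $c\le1/164$. Otherwise put $\sigma=164\theta$, so that $1/n\le\sigma\le1$.

*The construction.* Choose $\gamma\in\{2,4,\dots,2^n\}$ such that
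$$G=\Big\{y\in[1,2]^n:\gamma/2\le\prod_iy[i]\le\gamma\Big\}$$
has volume at least $1/n$. Let $\Sigma=\{a\ge0:\|a\|_1\le1\}$. Take a uniform Poisson process on $\Sigma$ with $\gamma$ points in expectation, and let $A$ consist of its points with $\|a\|_2^2\le8/n$.

For $y\in G$, the set $\{a\ge0:\langle a,y\rangle<1\}$ occupies a fraction $1/\prod_iy[i]\le2/\gamma$ of $\Sigma$. Thus $\Pr[y\in K_0(A)]\ge e^{-2}$. It follows that, with probability greater than $1/20$,
$$\operatorname{vol}(K_0(A)\cap G)\ge\frac{\operatorname{vol}G}{20}\ge\frac1{20n}.\tag{2}$$

*A fixed large set is unlikely to lie in $K_\theta(A)$.* For $a$ uniform in $\Sigma$, the variable $Y=-\sum_i\ln(na[i])$ is nonnegative by the AM–GM inequality. Each $a[i]$ has the Beta$(1,n)$ distribution, so
$$\mathbb EY=n\Big(\sum_{j\le n}\frac1j-\ln n\Big)\le n,\qquad\mathbb E\|a\|_2^2\le\frac2n.$$
By Markov's inequality, with probability at least $1/4$ both $Y\le2n$ and $\|a\|_2^2\le8/n$. Hence, for some integer $0\le k<2n$, the compact set
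$$\Sigma'=\{a\in\Sigma:\|a\|_2^2\le8/n,\ k\le Y\le k+1\}$$
has volume at least $\operatorname{vol}\Sigma/(8n)$.

On $\Sigma'$ the coordinate product lies in $[\mu/e,\mu]$, where $\mu=n^{-n}e^{-k}$. Taking logarithms coordinatewise and changing variables, we get
$$\frac{\operatorname{vol}\Sigma'}{\mu}\le\operatorname{vol}(\ln\Sigma')\le\frac e{\mu\,n!}\le e^{3n}.$$

Let $X\subseteq G$ be compact with $\operatorname{vol}X\ge\sigma^n$. Then $\operatorname{vol}(\ln X)\ge(\sigma/2)^n$. Let $U$ be the set of coordinatewise quotients $a/y$ with $a\in\Sigma'$ and $y\in X$. Since $\ln U=\ln\Sigma'+(-\ln X)$ and $2e^3<41$, the Brunn–Minkowski inequality gives
$$\operatorname{vol}(\ln U)\ge(1+\sigma/41)^n\operatorname{vol}(\ln\Sigma')=(1+4\theta)^n\operatorname{vol}(\ln\Sigma').$$
The coordinate product on $U$ is at least $\mu/(e\gamma)$. Therefore
$$\frac{\operatorname{vol}((1-2\theta)U)}{\operatorname{vol}\Sigma}\ge\frac{(1-2\theta)^n(1+4\theta)^n}{8en\gamma}\ge\frac{(1+\theta)^n}{22n\gamma}.$$
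Every $a\in(1-2\theta)U$ lies in $\Sigma$, has $\|a\|_2^2\le8/n$, and satisfies $\langle a,y\rangle\le1-2\theta$ for some $y\in X$. Using $(1+\theta)^n\ge2^{\theta n}$, we conclude that
$$\Pr[X\subseteq K_\theta(A)]\le\exp\big(-(nF)^{C_0}/(22n)\big).\tag{3}$$

*A net of polyhedra.* Put $\zeta=\sigma^n/(5nF)$. A halfspace whose boundary meets $[1,2]^n$ can be written as $\langle w,y\rangle\le b$ with $\|w\|_\infty=1$ and $|b|\le2n$. Round the coordinates of $w$ to multiples of $\zeta$, and replace $b$ by a multiple of $\zeta$ in $[b-3n\zeta,\,b-2n\zeta]$.

Within the cube, the new halfspace lies inside the old one and contains $\{y:\langle w,y\rangle\le b-5n\zeta\}$. So it loses volume at most $5n\zeta=\sigma^n/F$. Halfspaces that contain or miss the cube are replaced by $\mathbb R^n$ or $\emptyset$. In this way, polyhedra with at most $F$ inequalities are rounded to members of a fixed family of size at most $\exp(CFn^2\log(nF))$.

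Apply (3) to $X=Q'\cap G$ for each member $Q'$ of this family with $\operatorname{vol}(Q'\cap G)\ge\sigma^n$. If $C_0$ is large, the probability that any of these sets lies in $K_\theta(A)$ is below $1/20$. Fix an $A$ for which none does and (2) holds.

Every polyhedron $Q$ allowed in the lemma now has $\operatorname{vol}(Q\cap G)<2\sigma^n$. By (2), a cover of $K_0(A)$ needs at least $1/(40n\sigma^n)\ge(c/\theta)^n$ of them. □

**Proof of Theorem 9.** Put $T_0=\lceil n\log(1/\epsilon)\rceil$. We may assume that $\epsilon\le1/18$ and $T\le T_0$, since otherwise the claim is immediate. Let
$$F=2sT_0+1,\qquad\theta=\max\big\{18\epsilon,\ \min\{1,C_0\log(nF)/n\}\big\},\qquad r=\sqrt{18\epsilon/\theta}\le1,$$
and take $A$ from Lemma 10.

*The database.* Let $Z$ be a maximal subset of $[1,2]^n$ with pairwise Euclidean distances at least $5r\sqrt n$. Comparing volumes gives $|Z|\ge(c/r)^n$. For $z\in Z$, let $X_z=z+[0,r]^n$. The map $y_z(x)=2\cdot\mathbf 1-(x-z)/r$ sends $X_z$ onto $[1,2]^n$.

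We consider users $u=(1,x)$, so that tuples are affine functions of $x$. For each $z\in Z$, the database contains the *group*
$$b_z(x)=8+\frac{\|x\|_2^2-\|x-z\|_2^2}{n},\qquad p_{z,a}(x)=b_z(x)+r^2\big(1-\langle a,y_z(x)\rangle\big)\quad(a\in A).$$
All slopes are positive, and all constant terms are at least $8-4-1-2=1$.

Let $x\in X_z$ and $z'\ne z$. Then $t=\|x-z'\|_2/(r\sqrt n)\ge4$. Using $\|a\|_2\le\sqrt{8/n}$, every tuple $p$ in the group of $z'$ satisfies
$$p(x)-b_z(x)\le r^2\big(2-t^2+\sqrt8\,t\big)\le-2r^2.\tag{4}$$
All utilities on $X_z$ are at most $8+9+1=18$. So a tuple of regret ratio at most $\epsilon$ is within $18\epsilon=\theta r^2$ of the best. By (4), it belongs to no group other than that of $z$.

*Counting.* Consider a sequence of answers and a database tuple $p$ displayed along it. Let $Q$ be the set of $x$ for which these answers are valid and $p$ is a best displayed database tuple. There are at most $s^T(sT+1)$ such polyhedra, each defined by at most $2sT$ inequalities. The tuple $p$ has regret ratio at most $\epsilon$ at every positive $x\in Q$. Hence $Q$ meets at most one of the cubes $X_z$.

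Fix $z$. For each $Q$ that meets $X_z$, put $Q'=Q\cap\{x:p(x)\le b_z(x)\}$. If $y_z(x)\in K_0(A)$, then $b_z$ is optimal at $x$, so $x$ lies in some $Q'$. On the other hand, if $x\in Q'\cap X_z$, then
$$p_{z,a}(x)\le p(x)+\theta r^2\le b_z(x)+\theta r^2\quad\text{for all }a\in A,$$
which means that $y_z(x)\in K_\theta(A)$. By Lemma 10, at least $(c/\theta)^n$ of the polyhedra meet $X_z$. Summing over $z$ gives
$$s^T(sT+1)\ge\Big(\frac c{r\theta}\Big)^n=\Big(\frac c{\sqrt{18\epsilon\theta}}\Big)^n.$$
Finally, $\log(nF)=O(L)$, so $1/\sqrt{\epsilon\theta}\ge c\Psi$. □

### A.4 Database tuples only

**Proof of Theorem 11.** Let $k=\lfloor d/2\rfloor$, $N=k^2$, $m=\lfloor k/20\rfloor$ and $w=10^4\ln k$. For $j\le N$, independently choose a uniform vector $\xi_j\in\{\pm1\}^k$ and a vector $o_j\in\{0,1\}^k$ whose entries are independent with mean $\rho=20\ln k/k$. We first show that the following hold with probability $1-o(1)$.

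1. For all $j$, we have $\|o_j\|_1\le w/100$ and $|\langle\xi_j,\mathbf 1\rangle|\le k^{3/4}$.
2. For every index set $I$ of size $m$ or $m+1$, the vectors $o_i$ with $i\in I$ have rank at least $3|I|/4$.
3. For all index sets $I\subseteq S$ with $|I|\le m$ and $|S|\le k^{3/2}$, there are $j\notin S$ and $y\in[-1,1]^k$ such that $\langle\xi_i,y\rangle=0$ for $i\in I$, $|\langle\xi_i,y\rangle|\le k^{3/4}$ for $i\in S$, and $\langle\xi_j,y\rangle\ge k/20$.

Property 1 follows from Chernoff bounds.

For property 2 we use Odlyzko's argument [9]. In a fixed subspace of dimension at most $k/2$, some set of at most $k/2$ coordinates determines the rest. So the subspace contains $o_j$ with probability at most $(1-\rho)^{k/2}\le k^{-10}$. If property 2 fails for $I$, then more than $|I|/4$ of its vectors lie in the span of their predecessors. For each of the two sizes, a union bound gives failure probability at most $(2Nk^{-10/4})^{|I|}=o(1)$.

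For property 3, fix $I$, $S$ and the vectors $\xi_i$ with $i\in S$. Suppose that $j\notin S$ has no suitable $y$. By linear programming duality,
$$\xi_j=g+v+\sum_{i\in S}\beta_i\xi_i,\qquad v\in\operatorname{span}\{\xi_i:i\in I\},\qquad\|g\|_1+k^{3/4}\|\beta\|_1<k/20.$$
Following Maurey [14], approximate the sum by the average of $\lceil\sqrt k\rceil$ independent terms $\operatorname{sign}(\beta_i)\|\beta\|_1\xi_i$, where $i$ is drawn with probability proportional to $|\beta_i|$. The expected squared Euclidean error is at most $\|\beta\|_1^2\sqrt k\le k/400$. So some sample has $\ell_1$ error at most $k/20$.

Thus $\xi_j$ is within $\ell_1$ distance $k/10$ of one of $2^{o(k)}$ fixed subspaces, each of dimension at most $k/10$. Let $V=\sum_{i\le k/10}\binom ki\le2^{0.47k}$. By Sauer's lemma [15], the vectors in each such subspace have at most $V$ sign patterns, where zero counts as positive. The vector $\xi_j$ differs from one of these patterns in at most $k/10$ places. This event has probability at most $2^{o(k)}V^22^{-k}\le1/2$, independently for all $j\notin S$. There are only $2^{o(N)}$ pairs $(I,S)$, so property 3 follows.

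*The database.* Fix vectors with these three properties. The tuples and users are
$$p_j=\Big(\frac{o_j}w+\frac{\mathbf 1}k,\ \frac{2\cdot\mathbf 1+\xi_j}k\Big),\qquad u=(x,\ 2\cdot\mathbf 1+y),\qquad x\in(0,1]^k,\ y\in[-1,1]^k.$$
For odd $d$, append a coordinate equal to $1$ to all of them. All utilities are at most $12$.

Put $q=\lceil m/4\rceil$, and consider an algorithm that uses at most $T<(q/10)\log_sk$ rounds. For large $d$ we have $s\le k^{1/8}$.

*Most answers have a large margin.* Run the algorithm with $y=0$ and a fixed tie-breaking rule. Call a pair of tuples *tight* if one was chosen over the other in some round and their utilities differ by at most $2k^{-1/4}$. We claim that, for some $x$, fewer than $m$ tuples belong to tight pairs.

Suppose at least $m$ tuples do. Select tight pairs one at a time until they involve a set $I$ of $m$ or $m+1$ tuples. They form a graph with at most $|I|/2$ components. By property 2, their differences $o_i-o_j$ have rank at least $|I|/4$. So $q$ of the tight pairs have linearly independent differences.

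Any $q$ independent integer vectors have a $q\times q$ minor of absolute value at least one. Hence $q$ fixed pairs of this kind are all tight only on a set of $x$ of volume at most $(4wk^{-1/4})^q$. Summing over answer sequences and choices of pairs, the total volume is at most
$$s^T\binom{sT}q(4wk^{-1/4})^q\le\big(k^{1/10}\cdot k^{1/8}\log k\cdot4wk^{-1/4}\big)^q<1.$$
This proves the claim. Fix such an $x$.

*A better tuple stays hidden.* Let $I$ index the tuples in tight pairs, and let $S$ index all displayed tuples, including the closing one. Then $|S|\le sT+1\le k^{3/2}$. Take $j$ and $y$ from property 3.

Replacing $0$ by $y$ leaves the utility difference of every tight pair unchanged. It changes the difference of any other displayed pair by at most $2k^{-1/4}$. So all answers remain valid for the new user. For this user, properties 1 and 3 show that $p_j$ beats every displayed tuple by at least
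$$\frac1{20}-\frac1{100}-5k^{-1/4}\ge\frac1{30}.$$
The regret ratio is therefore at least $1/360>1/400$. Hence $(q/10)\log_sk=\Omega(d\log_sd)$ rounds are necessary. □
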